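# Shrinkage instead of factor selection for high-dimensional spectral matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Böhm and von Sachs (2008) shrink the averaged periodogram towards a deliberately underfitted one-factor model, in order to avoid choosing the number of factors. We ask what this convenience costs in Kullback–Leibler loss when the dimension $p$ is large compared with the smoothing span $m$. For spans small enough to cause no bias, we determine the cost exactly. With $q$ omitted factors, the best linear shrinkage estimator has the loss of correctly specified principal components, multiplied by an explicit function of $qp/m^2$. The cost vanishes if and only if $p/m^2\to\infty$. For general spans we find the worst-case order of the loss over dynamic loadings of smoothness $s$. With $T$ observations and $m_s=T^{2s/(2s+1)}$, the lower bound $p/m_s$, valid for all estimators, is attained exactly when $m_s\lesssim m\lesssim p/m_s$. Hence the single span $\min(\sqrt p,T)$ attains it whenever any span does. In sufficiently high dimension the resulting estimator can beat, in rate, dynamic principal components given the true number of factors and the best span.

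## 1. Introduction

A smoothed periodogram matrix is singular once the dimension exceeds the smoothing span. It then cannot be used in a Whittle likelihood or in the Kullback–Leibler discrimination of Kakizawa, Shumway and Taniguchi (1998). Factor models remove this difficulty, but they require a number of factors. Following Ledoit and Wolf (2003), Böhm and von Sachs (2008) proposed a way around that choice: fit a single "market" factor, accept that the fit is wrong, and combine it linearly with the averaged periodogram.

Their motivation concerns the inverse of a large matrix, whereas their theory concerns mean squared error in fixed dimension. It leaves open whether the combination can really replace the correct factor model. We answer this question. The answer depends on how the dimension compares with the *square* of the span.

The reason is that the periodogram receives only one weight. This weight must be large enough to represent the omitted factors, but it also multiplies about $m$ directions of pure noise. Balancing the two effects gives an explicit efficiency curve (Theorem 3.3).

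Keeping all directions also has a benefit, which is specific to the frequency domain. When loadings vary across the window, the inverse of the shrinkage estimator implicitly performs the best local regression of the data on the unobserved factors. An excessive span therefore does no harm until the noise directions become too numerous (Theorem 3.4). Truncation to the true number of factors destroys this property (Proposition 3.7).

Shrinkage of spectral matrices was developed further by Böhm and von Sachs (2009), Fiecas and Ombao (2011) and Fiecas and von Sachs (2014), with quadratic risk as the criterion. Barigozzi and Farnè (2021) estimate low rank plus sparse spectra by penalization. For independent data, Donoho, Gavish and Johnstone (2018) and Donoho and Feldman (2022) derive optimal *nonlinear* eigenvalue shrinkage in spiked models. Bernstein et al. (2026) describe the error of principal components under pervasive factors. The near orthogonality of noise vectors that we use goes back to Hall, Marron and Neeman (2005), and Kakushadze (2015) observes that a shrunken covariance matrix is itself a factor model.

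Closest in aim are De Mol, Giannone and Reichlin (2008, 2024) and He (2024). They show that ridge regression can match principal components or other spectral regularizers in predicting a scalar response. Barigozzi and Cho (2020) study the effect of fitting too many factors. To our knowledge, neither the efficiency curve, nor the threshold $p\asymp m^2$ for this loss, nor the insensitivity to oversmoothing has been obtained before.

Section 2 introduces the loss and the estimators. Section 3 contains the results, and Section 4 discusses their scope. The proofs are collected in the appendix.

## 2. Multivariate spectra and Kullback–Leibler loss

We observe $X_1,\dots,X_T$ from a centered stationary Gaussian series in $\mathbb R^p$, together with a scalar market series $X_{0t}$. Let
$$d_T(\lambda)=(2\pi T)^{-1/2}\sum_{t=1}^T X_te^{-\iota\lambda t},\qquad \iota=\sqrt{-1}.$$
Fix $\omega\in(0,\pi)$ and an odd span $m\le T$. Let $\omega_1,\dots,\omega_m$ be consecutive Fourier frequencies, centered at the Fourier frequency $\tilde\omega$ nearest to $\omega$. The averaged periodogram is
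$$\hat f^0=YY^*/m,\qquad Y=(d_T(\omega_1),\dots,d_T(\omega_m)).$$
The loss of a positive definite estimator $\hat f$ of the spectral matrix $f=f(\omega)$ is
$$L(\hat f)=\operatorname{tr}(f\hat f^{-1})-\log\det(f\hat f^{-1})-p. \tag{1}$$
This is the excess Whittle log-loss incurred by using $\hat f$ in place of $f$.

Let $\mathcal S$ be the set of all matrices
$$\hat f=D+M+\eta\hat f^0,\qquad D\succ0\text{ diagonal},\quad M\succeq0,\quad\operatorname{rank}M\le1,\quad\eta\ge0. \tag{2}$$
It contains every convex combination of $\hat f^0$ with a one-factor target, provided the target has positive weight. Infima over $\mathcal S$ are taken for each realization. Our lower bounds therefore apply even if the target and the weight are chosen with knowledge of $f$.

## 3. Theoretical framework

### 3.1. Setup and assumptions

We add $q\ge1$ omitted dynamic factors to the one-factor model of Böhm and von Sachs (2008):
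$$X_t=\beta X_{0t}+\chi_t+\epsilon_t,\qquad \chi_t=\sum_{u\in\mathbb Z}B_u\xi_{t-u}.$$
The series $(X_{0t})$, $(\xi_t)$ and $(\epsilon_t)$ are independent. The last two are Gaussian white noises with covariances $2\pi I_q$ and $2\pi\Delta$, where $\Delta$ is diagonal and positive. Write $f_0$ for the market spectrum and $\Lambda(\lambda)=\sum_uB_ue^{-\iota\lambda u}$. Then
$$f=\Delta+WW^*,\qquad W=(f_0(\omega)^{1/2}\beta,\ \Lambda(\omega)).$$

*Assumption* 3.1. The numbers $q$, $s\ge1$ and $C_0\ge1$ are fixed. The spectrum $f_0$ is $C_0$-Lipschitz with values in $[1/C_0,C_0]$. The entries of $\Delta^{-1/2}\beta$ are bounded by $C_0$. Each entry of $\Delta^{-1/2}\Lambda(\cdot)$ has $k=\lceil s\rceil-1$ derivatives. The entry and these derivatives are bounded by $C_0$, and the $k$th derivative is Hölder of order $s-k$ with constant $C_0$.

We call this class of models $\mathcal F_s$.

*Assumption* 3.2. As $T\to\infty$, we have $m\to\infty$, $m/p\to0$ and $\log p=o(T)$.

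Unless stated otherwise, both assumptions are in force, and the results hold along any sequence of models in $\mathcal F_s$. We write $c,C$ for positive constants, and put
$$a=\frac{2s}{2s+1},\qquad m_s=T^a .$$

### 3.2. Shrinkage target

The original target is $\hat f^1=bb'\hat f_0+D^0$. Here $\hat f_0$ is the averaged periodogram of the market, and $b_i$ is the slope in the regression of $X_{it}$ on $X_{0t}$. The diagonal matrix $D^0$ contains the residual variances divided by $2\pi$. These variances absorb the omitted factors, and no choice of weight repairs this.

*Lemma* 3.1. Suppose that the empirical variance of the $p$ ratios $\operatorname{Var}\chi_{it}/\operatorname{Var}\epsilon_{it}$ stays away from zero. Then, with probability tending to one,
$$\inf_{0<\zeta\le1}L\big(\zeta\hat f^1+(1-\zeta)\hat f^0\big)\ge cp .$$

*Proof.* See A.2. □

We therefore change the diagonal, using an idea of Guttman (1956) that needs no factor number. Divide the $p$ series into $\lceil2p/T\rceil$ blocks of nearly equal size. Regress each series on the market and on the other series in its block. If the block has size $k$ and the residual sum of squares is $\mathrm{RSS}_i$, set
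$$\hat\Delta_{ii}=\frac{\mathrm{RSS}_i}{2\pi(T-k)} .$$

*Lemma* 3.2. We have $\min_i\hat\Delta_{ii}/\Delta_{ii}\ge1-o_p(1)$ and
$$\mathrm E\|\Delta^{-1}\hat\Delta-I\|_F^2\le C\big(p^{1/5}+pT^{-4s/(4s+1)}\big).$$

*Proof.* See A.3. □

Our estimator is
$$\hat f^+_\eta=(1-\eta)\big(bb'\hat f_0+\hat\Delta\big)+\eta\hat f^0\in\mathcal S . \tag{3}$$

### 3.3. Optimal shrinkage intensity

We first consider strong factors and negligible smoothing bias.

*Assumption* 3.3. We have $W^*\Delta^{-1}W\succeq cpI_{q+1}$ and $m^3/T^2\to0$.

The second condition is weaker than the condition $m^2/T\to0$ of Böhm and von Sachs (2008).

Our benchmark is dynamic principal components (Brillinger, 1975; Forni et al., 2000) at the same span, supplied with $q$, $\beta$, $f_0$ and $\Delta$. Let $\tilde f$ be the averaged periodogram of $\Delta^{-1/2}(X_t-\beta X_{0t})$, and let $[\tilde f]_q$ be its best approximation of rank $q$. Set
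$$\hat f^{PC}=f_0(\omega)\beta\beta'+\Delta+\Delta^{1/2}[\tilde f]_q\Delta^{1/2}.$$
Further, define
$$\phi(x)=\log(1+x)-\frac{x}{1+x},\qquad \Psi(r)=\min_{x>0}\Big\{r\Big(1+\frac1x\Big)+\phi(x)\Big\}.$$
The minimizer $x_r$ is the positive root of $x^3=r(1+x)^2$, and
$$\Psi(r)=r+\log(1+x_r)-\frac{x_r}{(1+x_r)^2}.$$

*Theorem* 3.3. Let Assumption 3.3 hold, and put $r=qp/m^2$. Then
$$L(\hat f^{PC})=(1+o_p(1))\,mr,\qquad \inf_{\hat f\in\mathcal S}L(\hat f)=(1+o_p(1))\,m\Psi(r). \tag{4}$$
The infimum is attained asymptotically by $\hat f_\eta^+$ with $\eta=x_rm/p$. The weight $\eta=(m/p^2)^{1/3}$, which does not involve $q$, gives
$$L(\hat f^+_\eta)\le(1+o_p(1))\Big\{\frac{qp}{m}+\Big(q+\frac12\Big)\Big(\frac{p^2}{m}\Big)^{1/3}\Big\}. \tag{5}$$

*Proof.* See A.5. □

The price of underfitting is thus the factor $\Psi(r)/r$. It behaves like $\frac32r^{-1/3}$ as $r\to0$, and like $1+r^{-1}\log r$ as $r\to\infty$.

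| $r=qp/m^2$ | 0.01 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| $\Psi(r)/r$ | 7.31 | 3.61 | 1.93 | 1.25 | 1.05 |

If $p/m^2\to\infty$, then by (5) a fully data driven estimator is as good as the benchmark. If $p/m^2\to0$, every member of $\mathcal S$ is worse by an unbounded factor. Note that the optimal weight on the target tends to one. Under mean squared error in fixed dimension, it tends to zero.

### 3.4. Influence of the smoothing span

We now drop Assumption 3.3. Factors may be weak, and the span may be as large as $T$. Define
$$\rho_T=\frac pm\Big(1+\frac{m^2}p\Big)^{1/3}+\frac p{m_s}\Big(1+\frac{m\,m_s}p\Big)^{s/(3s+1)}. \tag{6}$$

*Theorem* 3.4.

(i) There is a deterministic weight $\eta$, depending only on $(p,m,T,s)$, such that $L(\hat f_\eta^+)=O_p(\rho_T)$. If $m\le\sqrt p$, one may take $\eta=m/p$.

(ii) If $q\ge2$, there is a sequence of models in $\mathcal F_s$ with
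$$\liminf_{T\to\infty}\mathrm P\Big(\inf_{\hat f\in\mathcal S}L(\hat f)\ge c\rho_T\Big)\ge\frac12 .$$

*Proof.* See A.6. □

The condition $q\ge2$ is used because (2) allows the rank-one term to be placed, with knowledge of $f$, on an omitted factor. The next bound is not restricted to shrinkage.

*Theorem* 3.5. Under Assumption 3.1 and $p/m_s\to\infty$,
$$\liminf_{T\to\infty}\ \inf_{\hat f}\ \sup_{\mathcal F_s}\ \mathrm P\big(L(\hat f)\ge c\,p/m_s\big)>0,$$
where the infimum is over all estimators based on the whole sample.

*Proof.* See A.7. □

*Corollary* 3.6. We have $\rho_T=O(p/m_s)$ if and only if
$$m_s\lesssim m\lesssim p/m_s . \tag{7}$$
Let $m$ be the largest odd integer not exceeding $\min(\sqrt p,T)$, and let $\eta=m/p$. Then $\hat f_\eta^+$ attains the minimax rate $p/m_s$ over $\mathcal F_s$, for every $q$ and every $s\ge1$ such that $p\gtrsim m_s^2$.

*Proof.* If $\rho_T=O(p/m_s)$, the first term of (6) gives $m\gtrsim m_s$ and the second gives $m\lesssim p/m_s$. Conversely, (7) implies $p\gtrsim m_s^2$, hence $(p^2/m)^{1/3}\lesssim p/m_s$, and both terms are $O(p/m_s)$. The stated span satisfies (7) when $p\gtrsim m_s^2$. Now apply Theorems 3.4(i) and 3.5. □

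The geometric center of the interval (7) is $\sqrt p$, whatever the smoothness. This is why no data driven choice of span is needed.

### 3.5. Comparison with the correctly specified model

Let $v_1,v_2$ be the indicator vectors of two disjoint sets of $\lfloor p/2\rfloor$ coordinates. For a small constant $\theta>0$, consider the moving average model
$$q=1,\quad\beta=0,\quad f_0=1,\quad\Delta=I,\quad\Lambda(\lambda)=\theta(2v_1+e^{-\iota\lambda}v_2). \tag{8}$$
It belongs to every $\mathcal F_s$.

*Proposition* 3.7. In model (8) with $p\ge T$, every sequence of spans satisfying Assumption 3.2 gives
$$pT^{-4/5}=O_p\big(L(\hat f^{PC})\big).$$
If moreover $p/T^{8/5}\to\infty$, the estimator of Corollary 3.6 has loss $o_p(pT^{-4/5})$.

*Proof.* See A.8. □

Both estimators are built from an unweighted average of periodogram ordinates. Yet the one that is not told the number of factors has the better rate.

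## 4. Conclusions

Shrinkage towards an underfitted model can replace the choice of the number of factors, once the diagonal is corrected. At small spans it does so without loss precisely when $m=o(\sqrt p)$. When $p\gtrsim m_s^2$, it also replaces the choice of the span.

These statements are asymptotic, concern one frequency, and assume $m=o(p)$. The upper bounds use white Gaussian idiosyncratic noise and an exogenous market, as in the original target model. They are specific to the loss (1). Since $\eta\to0$, the estimator (3) understates the variance of the omitted factors, and it is not meant for estimating individual entries of $f$. Finally, Proposition 3.7 concerns the averaged periodogram, and says nothing about principal components computed with higher order kernels.

## Appendix A: Proofs

### A.1. Preliminaries

The loss is invariant, and the estimators are equivariant, under rescaling of the coordinates. We therefore take $\Delta=I$. Write $\Lambda=\Lambda(\omega)$ and $K=\sum_uB_uB_u'$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and a subscript $J$ selects rows.

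Put $\psi(t)=1/t+\log t-1$. Then
$$L(\hat f)=\operatorname{tr}(W^*\hat f^{-1}W)+\operatorname{tr}\psi(\hat f)-\log\det(I+W^*W), \tag{9}$$
and the last term is $O(\log p)$.

We have $\phi(x)=\psi(1+x)=\int_0^xu(1+u)^{-2}du$. It follows that $\phi(x)/x^2$ decreases from $1/2$, that $\psi(1\pm\tau)\ge\tau^2/8$ for $0<\tau<1$, and that for $x,g\ge0$,
$$\frac{x^2}{2(1+x)^2}\le\phi(x)\le\log(1+x),\qquad \phi(x(1+g))\le\phi(x)+\log(1+g). \tag{10}$$
We shall repeatedly use the ridge identity
$$w^*(D+NN^*)^{-1}w=\min_y\big\{\|D^{-1/2}(w-Ny)\|^2+\|y\|^2\big\}. \tag{11}$$
From (6) and Assumption 3.2,
$$\rho_T=o(p),\qquad \rho_T\ge\max\big\{p^{1/3},\ p/m_s,\ m\,m_s^{-1+s/(3s+1)}\big\}.$$
Consequently $\log p$, $p/T$, $(m/m_s)\log T$ and the bound in Lemma 3.2 are all $o(\rho_T)$.

Decompose $Y=G+E$ with $G=\beta z_0+G_\chi$. Here $z_0$, $G_\chi$ and $E$ contain the Fourier transforms of $X_0$, $\chi$ and $\epsilon$ on the window. Let $z_k$ be the transform of $\xi$ at $\omega_k$. Then $\mathrm Ez_kz_k^*=I$, and $z_k,z_l$ are independent unless $\omega_k\equiv\pm\omega_l$ modulo $2\pi$.

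The $k$th column of $G_\chi$ equals $\Lambda(\omega_k)z_k+r_k$, where $r_k$ is the transform of $\chi_t-\Lambda(\omega_k)\xi_t$. With $F_T$ the Fejér kernel, the Lipschitz property of $\Lambda(\cdot)$ gives
$$\mathrm E\|r_k\|^2=\int F_T(\lambda-\omega_k)\|\Lambda(\lambda)-\Lambda(\omega_k)\|_F^2\,d\lambda\le Cp/T. \tag{12}$$
Also $\mathrm E\|G\|_F^2\le Cpm$.

*Lemma* A.1. Let $\delta_T\to0$, and let $\mathcal H$ be the span of the columns of $W$ and $G$. Uniformly over $h\in\mathcal H$, $y\in\mathbb C^m$ and sets $J$ with $|J^c|\le\delta_Tp$,
$$\|(h+Ey)_J\|^2=(1+o_p(1))\big(\|h_J\|^2+p\|y\|^2\big).$$

*Proof.* Choose a real orthonormal basis for the real and imaginary parts of the $m$ Fourier vectors. Then $E=\mathcal EU$, where $U^*U=I$ and $\mathcal E$ is a real standard Gaussian matrix with at most $2m$ columns, independent of $\mathcal H$.

The singular values of a $j\times k$ standard Gaussian matrix, $j\ge k$, lie within $\sqrt k+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to $\mathcal E_J$. Apply it also to the projection of $\mathcal E_J$ on the real and imaginary parts of $\mathcal H_J$, which span at most $2(m+q+1)$ dimensions.

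There are $e^{o(p)}$ sets $J$, so a union bound succeeds with some $t=o(\sqrt p)$. Thus $\|(Ey)_J\|^2=(1+o_p(1))p\|y\|^2$, and the cross term is $o_p(1)\|h_J\|\sqrt p\,\|y\|$. □

### A.2. A lower bound on $\mathcal S$, and proof of Lemma 3.1

For $\hat f$ as in (2), write $x=\eta p/m$ and $\kappa=1+1/x$, with $\kappa=\infty$ if $\eta=0$. The matrix $\hat f-D$ is nonnegative and has rank at most $m+1$. By interlacing,
$$\#\{i:|D_{ii}-1|>\tau\}\le m+1+8\tau^{-2}\operatorname{tr}\psi(\hat f),\qquad0<\tau<1. \tag{13}$$

*Lemma* A.2. Let $\ell_T=o(p)$. The following hold uniformly over $\hat f\in\mathcal S$ with $\operatorname{tr}\psi(\hat f)\le\ell_T$.

(i) $\operatorname{tr}\psi(\hat f)\ge(1-o_p(1))\,m\phi(x)$.

(ii) There is a set $J$ with $|J^c|=o(p)$ such that $Q_0=W^*(D+\eta\hat f^0)^{-1}W$ satisfies, for all $e\in\mathbb C^{q+1}$,
$$e^*Q_0e\ge(1-o_p(1))\min_y\big\{\|(We-Gy)_J\|^2+\kappa p\|y\|^2\big\}.$$
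If $D=I$, then (ii) holds with $J^c$ empty and without the condition on $\operatorname{tr}\psi(\hat f)$.

*Proof.* Put $\tau_T=(\max(\ell_T,m)/p)^{1/4}$.

For (i), we may assume $x>0$ and $\operatorname{tr}\psi(\hat f)\le m\phi(x)$. Let $\tau=\tau_T\min(1,x)$ and $J=\{i:|D_{ii}-1|\le\tau\}$. By (13) and $\phi(x)\le x^2/2$,
$$|J^c|\le m+1+8\max(\ell_T,m)/\tau_T^2=o(p).$$
The principal submatrix of $\hat f$ on $J$ dominates $(1-\tau)I+(x/p)Y_JY_J^*$. Lemma A.1 gives $Y_J^*Y_J\succeq(1-o_p(1))pI$. Hence $\hat f$ has $m$ eigenvalues of at least $1+x(1-o_p(1))$. Since $\phi(tx)\ge t^2\phi(x)$ for $0\le t\le1$, (i) follows.

For (ii), take $J=\{i:|D_{ii}-1|\le\tau_T\}$. By (11),
$$e^*Q_0e\ge\min_y\big\{(1+\tau_T)^{-1}\|(We-Yy)_J\|^2+(p/x)\|y\|^2\big\}.$$
Now apply Lemma A.1. □

The nonnegative matrix $W^*\hat f^{-1}W$ differs from $Q_0$ by a matrix of rank at most one. Therefore
$$e^*Q_0e\ge t\|e\|^2\text{ on a subspace of dimension }j\quad\Longrightarrow\quad\operatorname{tr}(W^*\hat f^{-1}W)\ge(j-1)t. \tag{14}$$

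*Proof of Lemma 3.1.* The ratios in the lemma are the bounded numbers $K_{ii}$. Since the spectra are bounded, $\mathrm E(D^0_{ii}-1-K_{ii})^2\le C/T$.

Fix a small $\tau>0$, and suppose that $\operatorname{tr}\psi(\hat f)\le\tau^3p$ for some $\zeta$. By (13), outside an event of vanishing probability, all but $9\tau p$ indices satisfy
$$|\zeta D^0_{ii}-1|\le\tau,\qquad|D^0_{ii}-1-K_{ii}|\le\tau.$$
Then $1/\zeta\le C$, and these $K_{ii}$ lie in an interval of length $C\tau$. The empirical variance of all the $K_{ii}$ is then at most $C\tau$, which is impossible for small $\tau$. The lemma follows from (9). □

### A.3. Proof of Lemma 3.2

Consider a block of size $k$, and restrict $K$ to this block. Conditionally on everything except $(\epsilon_{it})_t$, the variable $\mathrm{RSS}_i/2\pi$ is noncentral chi-squared with $T-k$ degrees of freedom and some noncentrality $\nu_i$. It is stochastically larger than its central counterpart, and $T-k\ge(T-1)/2$. A union bound and $\log p=o(T)$ give the first claim.

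Let $2\pi e_i$ be the error variance of the best linear predictor of $\chi_{it}$ from the variables $\chi_{jt}+\epsilon_{jt}$, $j\ne i$, in the block. Then
$$1+e_i=1/[(I+K)^{-1}]_{ii},\qquad e_i\le K_{ii}\le C.$$
Hence $e_i\le CH_{ii}$, where $H=I-(I+K)^{-1}$.

The quantity $2\pi\nu_i$ is at most the sum of the $T$ squared errors of this predictor. These errors are Gaussian, so $\mathrm E\nu_i\le Te_i$ and $\mathrm E\nu_i^2\le3T^2e_i^2$. It follows that
$$\mathrm E(\hat\Delta_{ii}-1)^2\le C(H_{ii}^2+1/T).$$

Split $K=K_1+K_2$ into the lags $|u|\le n$ and $|u|>n$. Then $\operatorname{rank}K_1\le q(2n+1)$, and Jackson's theorem gives $(K_2)_{ii}\le Cn^{-2s}$. We have $H\preceq K_2+P$, where
$$P=(I+K_2)^{-1}-(I+K)^{-1},\qquad0\preceq P\preceq I,\qquad\operatorname{rank}P\le q(2n+1).$$
Thus $\sum_iH_{ii}^2\le C(n+kn^{-4s})$. Take $n=\lceil k^{1/(4s+1)}\rceil$ and sum over the blocks. □

### A.4. An upper bound for the shrinkage estimator

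Define
$$V(\kappa)=\min_{A\in\mathbb C^{m\times q}}\big\{\|\Lambda-G_\chi A\|_F^2+\kappa p\|A\|_F^2\big\}.$$
This is the penalized error of the best linear reconstruction of the loadings from the unobserved common component.

*Lemma* A.3. Let $\eta=xm/p>0$ be deterministic, with $m\phi(x)=O(\rho_T)$ and $p\eta^2=o(\rho_T)$. Then
$$L(\hat f_\eta^+)\le(1+o_p(1))\{V(1+1/x)+m\phi(x)\}+o_p(\rho_T).$$

*Proof.* Since $\rho_T=o(p)$, we have $\eta\to0$. Write $\hat f^+_\eta=D+N$ with
$$D=(1-\eta)\hat\Delta,\qquad N=\mu bb'+(x/p)YY^*,\qquad\mu=(1-\eta)\hat f_0.$$
By Lemma 3.2, $D\succeq(1-o_p(1))I$ and $\|D-I\|_F^2=o_p(\rho_T)$. The mean of $\hat f_0$ lies in $[1/C_0,C_0]$ and its variance is $O(1/m)$, so $\mu$ and $1/\mu$ are $O_p(1)$. Conditioning on the market gives $\|b-\beta\|^2=O_p(p/T)$.

*First term of* (9). For any $y\in\mathbb C^m$ and $\gamma\in\mathbb C$, (11) gives
$$w^*(\hat f_\eta^+)^{-1}w\le(1+o_p(1))\|w-Yy-\gamma b\|^2+(p/x)\|y\|^2+|\gamma|^2/\mu .$$
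For the market column of $W$, take $y=0$ and $\gamma=f_0(\omega)^{1/2}$. Its contribution is $O_p(1+p/T)$.

For the other columns, take the minimizer $A$ in $V(1+1/x)$, and the coefficients $-z_0A$ for $b$. The residual matrix is
$$\Lambda-G_\chi A-EA+(b-\beta)z_0A.$$
As $A$ is independent of the market, $\|z_0A\|^2=O_p(1)\|A\|_F^2$. The terms involving $z_0A$ are therefore negligible against $p\|A\|_F^2$. By Lemma A.1, these columns contribute at most $(1+o_p(1))V(1+1/x)$.

*Second term of* (9). With $\Gamma=D^{-1/2}ND^{-1/2}$, direct calculation gives
$$\operatorname{tr}\psi(D+N)=\operatorname{tr}\psi(D)+\operatorname{tr}\phi(\Gamma)-\operatorname{tr}\{(D^{-1}-I)\Gamma(I+\Gamma)^{-1}\}. \tag{15}$$
The first summand is $o_p(\rho_T)$. By (10), the last is at most $\|D^{-1}-I\|_F\{2\operatorname{tr}\phi(\Gamma)\}^{1/2}$ in modulus.

The eigenvalues of $\Gamma$ are at most $1+o_p(1)$ times those of $N$. By interlacing, removing $\mu bb'$ lowers $\operatorname{tr}\phi(N)$ by at most $\phi(\|N\|)=O_p(\log p)$. Lemma A.1 gives $Y^*Y\preceq(1+o_p(1))(pI+G^*G)$. Using (10) and $\phi(tx)\le t^2\phi(x)$ for $t\ge1$, we obtain
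$$\operatorname{tr}\phi(\Gamma)\le(1+o_p(1))\{m\phi(x)+\log\det(I+G^*G/p)\}+O_p(\log p).$$

To bound the determinant, divide the window into groups of at most $n=\lceil m_s\rceil$ consecutive frequencies. On each group, replace $\Lambda(\cdot)$ by a Taylor polynomial of degree $\lceil s\rceil-1$. With (12), this gives $G=G_1+G_2$, where
$$\operatorname{rank}G_1\le1+q\lceil s\rceil\lceil m/n\rceil,\qquad\mathrm E\|G_2\|_F^2\le Cpm/m_s .$$
Weyl's inequalities for singular values yield
$$\log\det(I+G^*G/p)\le\operatorname{rank}(G_1)\log(1+\|G\|^2/p)+\|G_2\|_F^2/p .$$
The right side is $O_p((1+m/m_s)\log m)=o_p(\rho_T)$. Hence (15) is at most $(1+o_p(1))m\phi(x)+o_p(\rho_T)$. The last term of (9) can be dropped. □

### A.5. Proof of Theorem 3.3

Eventually $m\le m_s$, so that
$$\rho_T\asymp p/m+(p^2/m)^{1/3}\asymp m\Psi(r).$$
Let $Z_\xi=(z_1,\dots,z_m)$, and let $Z$ be obtained by adding the first row $f_0(\omega)^{-1/2}z_0$. Consistency of the averaged periodogram in fixed dimension gives $ZZ^*/m\to I$ in probability. By (12),
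$$G_\chi=\Lambda Z_\xi+R,\qquad G=WZ+R,\qquad\mathrm E\|R\|_F^2\le Cp(m^3/T^2+m/T)=o(p).$$

*Upper bounds.* The choice $A=Z_\xi^*(Z_\xi Z_\xi^*)^{-1}$ gives $V(\kappa)\le(1+o_p(1))\kappa qp/m$.

Lemma A.3 applies to $x=x_r$, because $m\phi(x_r)\le m\Psi(r)$ and
$$p\eta^2=q(1+x_r)^2/x_r=O(r^{-1/3}+r)=o(\rho_T).$$
It gives the bound $(1+o_p(1))m\Psi(r)$. The lemma also applies to $x=(p/m^2)^{1/3}$, and $\phi(x)\le x^2/2$ then gives (5).

*Lower bound.* It suffices to consider $\hat f\in\mathcal S$ with $L(\hat f)\le m\Psi(r)$. Each of the first two terms of (9) is then at most $\ell_T=2m\Psi(r)=o(p)$.

Take $J$ from Lemma A.2(ii). The rows of $W$ are bounded, so $W_J^*W_J\succeq cpI$. Since $\|R\|^2=o_p(p)$ and $\kappa\ge1$, every unit vector $e$ satisfies
$$e^*Q_0e\ge(1-o_p(1))\,p\min_y\{c\|e-Zy\|^2+\kappa\|y\|^2\}\ge(1-o_p(1))\frac p{1/c+m/\kappa}.$$
By (14),
$$\operatorname{tr}(W^*\hat f^{-1}W)\ge(1-o_p(1))\frac{qp}{1/c+m/\kappa}. \tag{16}$$
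The left side is at most $\ell_T=o(p)$, which forces $m/\kappa\to\infty$ uniformly. Adding Lemma A.2(i), we obtain
$$L(\hat f)\ge(1-o_p(1))\{\kappa qp/m+m\phi(x)\}-C\log p\ge(1-o_p(1))\,m\Psi(r).$$

*Principal components.* Let the columns of $Q$ be the $q$ leading right singular vectors of $\tilde Y=\Lambda Z_\xi+R+E$. The nonzero singular values of $\Lambda Z_\xi$ have exact order $\sqrt{pm}$, while $\|R+E\|=O_p(\sqrt p)$. By the perturbation theorem of Wedin (1972), $Z_\xi QQ^*Z_\xi^*/m\to I$ in probability.

We have $\hat f^{PC}=I+\hat W\hat W^*$ with $\hat W=(f_0(\omega)^{1/2}\beta,\ \tilde YQ/\sqrt m)$. All $q+1$ singular values of $\hat W$ have exact order $\sqrt p$ in probability. So $\operatorname{tr}\psi(\hat f^{PC})$ and $\log\det(I+W^*W)$ both equal $(q+1)\log p+O_p(1)$, and they cancel in (9) up to $O_p(1)$.

Take $A=Q(Z_\xi Q)^{-1}$. By (11) and Lemma A.1, the first term of (9) is at most
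$$1+\|(R+E)A\|_F^2+m\|A\|_F^2=(1+o_p(1))\,qp/m .$$
Conversely, $\hat f^{PC}\preceq I+t\beta\beta'+t\hat f^0$ for large $t$. Applying (16) to this matrix, for which $D=I$ and $\kappa\ge1$, gives the matching lower bound. □

### A.6. Proof of Theorem 3.4

Put
$$x_1=\min\{1,(p/m^2)^{1/3}\},\qquad x_2=\min\{1,(p/(mm_s))^{1/(2+a)}\},$$
$$\rho^{(1)}=\frac{p}{mx_1},\qquad\rho^{(2)}=\frac{p}{m_sx_2^a}.$$
Then $\rho_T\asymp\rho^{(1)}+\rho^{(2)}$. Moreover $mx_j^2\le\rho^{(j)}$, with equality if $x_j<1$.

(i) Let $n\le m$ with $n\to\infty$. On $n$ central frequencies of the window, take the local polynomial weights $w_k$ of degree $\lceil s\rceil-1$ for evaluation at $\omega$. They reproduce polynomials of that degree and satisfy $|w_k|\le C/n$ (Tsybakov, 2009, Section 1.6). Let $A$ have rows $w_kz_k^*$ on these frequencies and zero rows elsewhere. Then $\mathrm E\|A\|_F^2\le C/n$, and
$$G_\chi A-\Lambda=\Big\{\sum_kw_k\Lambda(\omega_k)-\Lambda\Big\}+\sum_kw_k\Lambda(\omega_k)(z_kz_k^*-I)+\sum_kw_kr_kz_k^* .$$
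The three terms have mean squared Frobenius norms at most $Cp(n/T)^{2s}$, $Cp/n$ and $Cp/T$, respectively. The last bound follows from (12), Minkowski's inequality and the equivalence of Gaussian moments.

Choosing $n=\min\{m,\lceil(\kappa T^{2s})^{1/(2s+1)}\rceil\}$ gives
$$V(\kappa)=O_p(\kappa p/m+\kappa^ap/m_s).$$
Now apply Lemma A.3 with $x=\max(x_1,x_2)$. Its conditions hold because $mx^2=O(\rho_T)$ and $p\eta^2=mx^2\cdot m/p$. If $m\le\sqrt p$, then $x=1$.

(ii) Take $\beta=0$, $f_0=1$ and $\Lambda(\lambda)=g(\lambda)(v_1,v_2,0,\dots,0)$, with $v_1,v_2$ as in Section 3.5. Then $G=(v_1,v_2)\mathcal Z$ for a $2\times m$ matrix $\mathcal Z$. We use two choices of $g$.

1. Let $g$ be a small constant $\theta$, and put $n=m$.
2. Put $n=(T^{2s}/x_2)^{1/(2s+1)}$, so that $(n/T)^{2s}=1/(x_2n)=\rho^{(2)}/p\to0$. Let $g_0$ be smooth, even and compactly supported, with $g_0(0)=1$. On $[-\pi,\pi]$, set
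$$g(\lambda)=\theta\{g_0(T(\lambda-\omega)/n)+g_0(T(\lambda+\omega)/n)\},\qquad\theta=c_1(n/T)^s . \tag{17}$$
For small $c_1$, this model lies in $\mathcal F_s$.

In both cases $g(\omega)=\theta$ and $\mathrm E\|\mathcal Z\|_F^2\le C\theta^2n$. In the second case this follows from Parseval's identity, on summing over all $T$ Fourier frequencies. By Markov's inequality, $\|\mathcal Z\|^2\le4C\theta^2n$ with probability at least $3/4$.

Consider $\hat f\in\mathcal S$ with $L(\hat f)\le\rho_T$, and apply Lemma A.2 with $\ell_T=2\rho_T$. The Gram matrix of $(v_1,v_2)_J$ dominates $(p/3)I$. On the two corresponding coordinates, $Q_0$ is therefore bounded below by
$$(1-o_p(1))\frac{\theta^2p}{3+\|\mathcal Z\|^2/\kappa}.$$
By (9), (14) and Lemma A.2(i), with probability at least $3/4-o(1)$, all such $\hat f$ satisfy
$$L(\hat f)\ge c\{p\min(\theta^2,\kappa/n)+m\phi(x)\}-C\log p .$$

Consider model $j\in\{1,2\}$. If $x\le x_j$ or $x_j=1$, then $\kappa\ge1/x_j$, and the first term in braces is at least $c\rho^{(j)}$. Otherwise $m\phi(x)\ge mx_j^2/8=\rho^{(j)}/8$. For each $T$, choose the model with the larger $\rho^{(j)}$. □

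### A.7. Proof of Theorem 3.5

Take $g$ from (17) with $n=m_s$, so that $\theta^2\asymp1/m_s$. Let $\beta=0$, $f_0=1$ and $\Lambda(\lambda)=g(\lambda)(v,0,\dots,0)$, with $v$ uniform on $\{-1,1\}^p$. Reveal the factor path to the statistician.

The data then reduce to $p$ independent observations $\sigma v_i+\mathcal N(0,1)$, where $\sigma$ is known and
$$\mathrm E\sigma^2=\frac T{2\pi}\int g^2\le C.$$
Given the data, the $v_i$ are independent, with variances $\sigma_i^2\le1$. By Markov's inequality for $\sigma^2$ and the law of large numbers, there is $c_2>0$ such that $\sum_i\sigma_i^2\ge3c_2p$ with probability at least $1/2$ for large $T$. We work on this event.

Let $P$ project on the $d=\lfloor c_2p\rfloor$ leading eigenvectors of $\hat f$. If the $d$th eigenvalue exceeds $2$, then $\operatorname{tr}\psi(\hat f)\ge d\psi(2)$. Otherwise $\hat f^{-1}\succeq(I-P)/2$, so that
$$\operatorname{tr}(W^*\hat f^{-1}W)\ge\theta^2\|(I-P)v\|^2/2 .$$
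The conditional mean of $\|(I-P)v\|^2$ is at least $\sum_i(1-P_{ii})\sigma_i^2\ge2c_2p$. This variable is bounded by $p$, so it exceeds $c_2p$ with conditional probability at least $c_2$.

Finally, the last term of (9) is $\log(1+\theta^2p)=o(\theta^2p)$. Hence $L(\hat f)\ge cp/m_s$ with probability at least $c_2/2$ under the prior, and therefore for some $v$. □

### A.8. Proof of Proposition 3.7

Let $\hat u$ be the leading eigenvector of $\hat f^0$, and let $\alpha\in[0,\pi/2]$ be the angle between the lines spanned by $\hat u$ and $\Lambda$. By (9),
$$L(\hat f^{PC})\ge\|\Lambda\|^2\sin^2\alpha-C\log p .$$
Since $\hat u$ lies in the range of $Y$, Lemma A.1 and (11) give
$$\|\Lambda\|^2\sin^2\alpha\ge\min_y\|\Lambda-Yy\|^2\ge(1-o_p(1))\frac{\|\Lambda\|^2}{1+\|G\|^2/p}.$$
Thus $m^{-1/2}=O_p(\alpha)$.

Next put $\bar f=m^{-1}\sum_k\Lambda(\omega_k)\Lambda(\omega_k)^*$. The matrix $Y$ differs from $(\Lambda(\omega_k)z_k)_k$ by $O_p(\sqrt p)$ in operator norm. Also,
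$$\Big\|m^{-1}\sum_k(|z_k|^2-1)\Lambda(\omega_k)\Lambda(\omega_k)^*\Big\|=O_p(p/\sqrt m).$$
Hence $\|\hat f^0-\bar f\|=O_p(p/\sqrt m)$.

In the normalized basis formed from $v_1$ and $e^{-\iota\tilde\omega}v_2$,
$$\bar f=\theta^2\lfloor p/2\rfloor\begin{pmatrix}4&2c_m\\2c_m&1\end{pmatrix},\qquad c_m=\frac1m\sum_{|j|\le(m-1)/2}\cos\frac{2\pi j}T\le1-c\Big(\frac mT\Big)^2 .$$
Its eigenvalue gap is of order $p$. Its leading eigenvector has polar angle $\frac12\arctan(4c_m/3)$, whereas $\Lambda(\tilde\omega)$ has polar angle $\frac12\arctan(4/3)$. The angle between $\Lambda(\tilde\omega)$ and $\Lambda$ is $O(1/T)$. The theorem of Davis and Kahan (1970) now gives
$$\alpha\ge c(m/T)^2-O_p(m^{-1/2}).$$

Combining the two bounds on $\alpha$,
$$T^{-2/5}\le\max\{m^{-1/2},(m/T)^2\}=O_p(\alpha).$$
Since $\log p=o(pT^{-4/5})$ for $p\ge T$, the first assertion follows.

For the second assertion, $m\le\sqrt p$ implies $\rho_T\asymp p/m+p/m_s$. Apply Theorem 3.4(i) with $s=3$. □
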